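# A Sharp Memory Threshold for the Kernel Alignment Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liao (2023) showed that online kernel learning with the hinge loss admits regret $O(\sqrt{\mathcal A_T})$ in polylogarithmic space if the eigenvalues of the kernel matrix decay exponentially. Here $\mathcal A_T$ is the kernel alignment. We determine the memory that this regret requires without the assumption. For normalized kernels, competitors of norm at most $U$ and learners with $S$ bits of memory, the minimax regret is, up to logarithmic factors,

$$\min\Big\{\mathcal A_T,\ U\sqrt{\mathcal A_T}+(U-1)_+\frac{\mathcal A_T}{\sqrt S}\Big\}.$$

There is therefore a threshold at $U=1$. For $U\le1$, two counters suffice for every kernel. For each fixed $U>1$, every learner needs memory nearly linear in $\mathcal A_T$. Polynomial memory remains necessary for the Gaussian kernel in polylogarithmic dimension, and under polynomial eigenvalue decay of any degree. The same threshold appears in batch learning.

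## 1 Introduction

In online kernel learning, a learner sees an instance $x_t$, outputs a real prediction $h_t$, and then observes a label $y_t\in\{-1,1\}$. It pays the hinge loss $\ell(h_t,y_t)=(1-y_th_t)_+$. Let $\mathbb H$ be the ball of radius $U$ in a reproducing kernel Hilbert space (RKHS). The regret against $f\in\mathbb H$ is

$$\mathrm{Reg}(f)=\sum_{t=1}^T\big[\ell(h_t,y_t)-\ell(f(x_t),y_t)\big].$$

Online gradient descent has regret $O(U\sqrt T)$, but may store every example. Liao and Li (2021) reduced both costs for data with small kernel alignment $\mathcal A_T$. Li and Liao (2023) then asked whether regret $O(\sqrt{\mathcal A_T})$ is compatible with polylogarithmic space and per-round time. Their algorithm POMDR achieves this for every $U>0$, provided that the eigenvalues decay exponentially. This leaves the following question: *without exponential decay, how much memory does the kernel alignment regret bound require?*

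We answer it up to logarithmic factors, for learners that may encode their memory in any way. For $U=o(\sqrt{\mathcal A_T})$, regret $O(U\sqrt{\mathcal A_T})$ takes

$$\tilde\Theta\big(1+(1-1/U)_+^2\,\mathcal A_T\big)$$

bits, where $\tilde\Theta$ hides powers of $\ln T$. For every fixed $U>1$, the question of Li and Liao thus has a negative answer in general. We also show that their assumption cannot be weakened to polynomial decay. For $U\le1$, small memory needs no spectral assumption. Table 1 compares the results.

| Result | Condition | Regret | Memory |
|---|---|---|---|
| POMDR | exponential decay | $O(U\sqrt{\mathcal A_T})$ | $O(d\ln T+\ln^2T)$ reals |
| POMDR | none | $O(U\sqrt{T\mathcal A_T/B})$ | $B$ examples |
| Li and Liao (2024) | $U>1$ | $\tilde O(U\sqrt B+U\mathcal A_T/\sqrt B)$ | $B$ examples |
| **Theorem 2** | $U\le1$ | $O(U\sqrt{\mathcal A_T})$ | $O(\ln T)$ bits |
| **Theorem 4** (minimax) | none | $\tilde\Theta(\min\{\mathcal A_T,U\sqrt{\mathcal A_T}+(U-1)_+\mathcal A_T/\sqrt S\})$ | $S\ge C\ln^2T$ bits |

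*Table 1: Regret and memory for the hinge loss. The instances have dimension $d$, and $B\le T$.*

The threshold comes from the kink of the hinge loss. The loss is linear on $[-1,1]$, so a noisy prediction costs nothing if it is unbiased and stays in this interval. Two random features give such a prediction for any function of norm at most one. A function of larger norm can fluctuate around the value $1$, where a prediction has no room for noise. To imitate it, the learner must locate the fluctuations, and this takes memory.

Our upper bounds concern the memory carried between rounds, and we make no claim about running time. They hold in expectation for sequences fixed in advance, and use a known upper bound on $\mathcal A_T$. The lower bounds hold even with all these allowances.

## 2 Related Work

Earlier lower bounds for online kernel learning count stored examples. They include the orthogonal construction of Dekel, Shalev-Shwartz and Singer (2008), the $\Omega(T/\sqrt B)$ bound of Li and Liao (2022), and a small-loss version for smooth losses (Li and Liao 2024). Such bounds need not hold for general memory, as Remark 1 shows.

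Bounds in bits are known for streaming algorithms that must output a linear separator (Dagan, Kur and Shamir 2019) or an approximate SVM solution (Andoni et al. 2020). Brown, Bun and Smith (2022) treat learners that use few samples. Our lower bound allows any form of predictor and holds even if the learner is told the data distribution. Cesa-Bianchi, Mansour and Shamir (2015), who count kernel evaluations, observed that the fixed location of the kink complicates lower bounds for the hinge loss.

With $k$ random features, the standard approximation error is $O(U/\sqrt k)$ per round (Lu et al. 2016; Kamath, Montasser and Srebro 2020). We replace $U$ by $(U-1)_+$ and prove that this dependence is optimal.

Several ingredients are borrowed. Lemma 1 is the two-observation case of the unbiased correlation estimator of Olkin and Pratt (1958). Our use of it was prompted by the exact simulation of inner products with two bits of communication (Regev and Toner 2009). The link between alignment and the mean classifier is due to Cristianini et al. (2001), and our square-root potential follows Abernethy et al. (2008). Li, Hastie and Church (2006) used known norms to improve sketched inner products. Liao et al. (2024) analyzed a Perceptron whose update threshold is slightly below one. The hard instance is in the spirit of lower bounds for Gap-Hamming and correlation estimation (Chakrabarti and Regev 2012; Hadar et al. 2019), although we do not use those theorems.

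## 3 Problem Setting

Let $\kappa$ be a positive semidefinite kernel on a finite set $\mathcal X$, with RKHS $\mathcal H$. Finiteness reflects finite precision, and no theorem depends on $|\mathcal X|$. We assume that $\kappa$ is *normalized*, meaning $\kappa(x,x)=1$. Write

$$\phi(x)=\kappa(x,\cdot),\qquad z_t=y_t\phi(x_t),\qquad G_t=\sum_{s\le t}z_s,\qquad L_t=t-\|G_t\|.$$

Let $\mathbf K_T$ be the kernel matrix, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $\mathbf Y_T$ be the label vector. The kernel alignment is

$$\mathcal A_T=T-\frac1T\mathbf Y_T^\top\mathbf K_T\mathbf Y_T=T-\frac{\|G_T\|^2}{T}=\min_{g\in\mathcal H}\sum_{t=1}^T\|z_t-g\|^2.\tag{1}$$

The quantity $L_t$ is nondecreasing. It is the least hinge loss on the first $t$ rounds of a function of norm at most one. By (1), $L_T\le\mathcal A_T\le2L_T$. Thus the alignment measures the optimal loss at the radius $U=1$.

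An **$S$-bit learner** has a read-only random seed $\omega$ and a state in $\{0,1\}^S$. Its prediction $h_t\in[-U,U]$ is a function of $t$, $\omega$, the state and $x_t$. Its next state is a function of these and $y_t$. Both functions are arbitrary. The range $[-U,U]$ is exactly what choosing $f_t\in\mathbb H$ after seeing $x_t$ allows. Clipping a prediction to $[-1,1]$ never increases its loss.

Throughout, $a$ is a number with $4\le a\le T$. The learner knows $\kappa$, $T$, $U$ and $a$. We study

$$\mathcal R(U,a,S)=\sup_{\kappa}\ \inf_{S\text{-bit learners}}\ \sup_{\text{sequences with }\mathcal A_T\le a}\ \sup_{f\in\mathbb H}\ \mathbb E_\omega[\mathrm{Reg}(f)].$$

We put $m=\lfloor a/4\rfloor\ge a/8$, and let $q$ be the least even integer with $q\ge\ln a$.

## 4 Algorithm

We use the Two-Counter Mean classifier (TCM) for $U\le1$. For $U>1$, it becomes a subroutine of the Gated Sketch Perceptron (GSP).

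### 4.1 TCM

The seed specifies $\zeta:\mathcal X\to\mathbb R^2$, whose coordinates are independent centered Gaussian processes with covariance $\kappa$. It also specifies an independent $c_0\sim N(0,aI_2)$. In round $t$, TCM computes

$$\hat y_t=\mathrm{sign}\langle c_{t-1},\zeta(x_t)\rangle,\qquad c_t=c_{t-1}+y_t\zeta(x_t),$$

and predicts $h_t=\min\{U,1\}\,\hat y_t$. We set $\mathrm{sign}(0)=1$.

The state is the pair of counters $c_t-c_0$. Each coordinate of each increment is clipped to $[-T,T]$ and rounded to the nearest multiple of $T^{-5}$. The state then has $O(\ln T)$ bits.

### 4.2 GSP

Let $\Pi,\Pi':\mathcal H\to\mathbb R^k$ be independent matrices with i.i.d. $N(0,1/k)$ entries in an orthonormal basis. For a unit vector $u$ and either sign $s$, the quantity

$$s\Big(1-\tfrac12\|\Pi u-s\,\Pi\phi(x)\|^2\Big)\tag{2}$$

is an unbiased estimate of $u(x)$. Its error is proportional to $|s-u(x)|$. The function $Uu$ meets a kink where $|u(x)|=1/U$. With the correct sign $s$, the error of the rescaled estimate there is proportional to $U-1$.

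GSP chooses $s$ by a sketched mean classifier, which we call the gate. It then runs a Perceptron on features in which (2) is linear. The parameters are

$$\beta=\sqrt{\frac{32\ln T}{k}},\quad \gamma=16\beta(U-1),\quad \eta=\frac{U}{12\sqrt a},\quad \theta=1-\gamma-3\eta,\quad \Delta=\frac1{2000\,Tk}.$$

**Algorithm 1 (GSP).** Start with $b_0=0\in\mathbb R^k$ and $v_1=0\in\mathbb R^{k+3}$. For $t=1,\dots,T$:

1. Obtain $\hat y_t$ from TCM, and set $s_t=\mathrm{sign}\langle b_{t-1},\Pi'\phi(x_t)\rangle$.
2. Form $\psi_t=\big(\hat y_t,\ \Pi\phi(x_t),\ s_t,\ s_t\|\Pi\phi(x_t)\|^2\big)$.
3. Predict $\langle v_t,\psi_t\rangle/\theta$, clipped to $[-1,1]$, and observe $y_t$.
4. If $y_t\langle v_t,\psi_t\rangle\ge\theta$, set $v_{t+1}=v_t$. Otherwise obtain $v_{t+1}$ by projecting $v_t+\eta y_t\psi_t$ onto the ball of radius $2U$ and rounding each coordinate toward zero to a multiple of $\Delta$.
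5. Update TCM. Set $b_t=b_{t-1}+\Pi'z_t$, with each coordinate of the increment clipped to $[-2,2]$ and rounded to a multiple of $\Delta$.

## 5 Main Results

We first give the lower bounds, then the regret bounds that match them. Complete proofs are in the appendix.

### 5.1 The Size of Memory

**Theorem 1 (Lower bound).** *Let $U>1$ and $S\ge1$. In each case below, for every $S$-bit learner there are a sequence with $\mathcal A_T\le a$ and an $f\in\mathbb H$ such that*

$$\mathbb E[\mathrm{Reg}(f)]\ge\frac{\varepsilon a}{48}-2.$$

*(i) Let $n=600q(S+q)$. The kernel is explicit, takes values in $[1/2,1]$ and has instances of $O(q\ln n)$ bits. Here*

$$\varepsilon=\min\Big\{1,\frac{U-1}{\sqrt{8n}}\Big\}.$$

*(ii) The kernel is $\exp(-\|x-x'\|^2/2)$, on instances in $\mathbb R^d$ of norm at most $\sqrt{\ln U}$. For any integer $1\le j\le d$ with $(d/(jq))^j\ge600(S+q)$,*

$$\varepsilon=\min\Big\{1,\sqrt{\frac{U-1}{2}}\Big(\frac{\ln U}{d}\Big)^{j/2}\Big\}.$$

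*(iii) Let $p\ge1$, let $n$ be as in (i), and put $\Lambda=2a/n+q+\ln n$. The kernel has the properties in (i), and the sequence also satisfies $\lambda_i\le Ti^{-p}$ for all $i$. Here*

$$\varepsilon=\min\Big\{1,\frac{U-1}{\sqrt{8n}},\sqrt{\frac{U(U-1)T}{2n\Lambda(n+1)^p}}\Big\}.$$

*Proof sketch.* A hidden Gaussian function $g$ determines where the negative labels occur, and most labels are positive. The competitor $1-\varepsilon g$ gains $\Omega(\varepsilon)$ per round over the constant prediction $1$. A learner can depart from that constant only downward. Any fixed departure loses on average over $g$, in proportion to its size. Gaussian concentration shows that, with high probability, none of $2^S$ fixed departures gains more than $e^{-q}$. Appendix B gives the details.

**Corollary 1.** *Fix $U>1$ and $\mu\in(0,1]$. Let $a=T^\mu$ and $T\to\infty$.*

*(a) Take the Gaussian kernel in dimension $d=\lceil\ln^\nu T\rceil$, for a fixed $\nu>2$. With $\mathrm{poly}(d,\ln T)$ bits, the worst-case regret is at least $a/\mathrm{poly}(\ln T)$. Regret $O(\sqrt a)$ requires $a^{1-2/\nu-o(1)}$ bits.*

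*(b) Fix $p\ge1$. Regret $O(\sqrt a)$ for all kernels and all sequences with $\mathcal A_T\le a$ and $\lambda_i\le Ti^{-p}$ requires $\min\{a,T^{1/p}\}^{1-o(1)}$ bits.*

### 5.2 Regret Bound

**Theorem 2.** *Let $U\le1$. For every normalized kernel, every sequence and every $f\in\mathbb H$, TCM satisfies*

$$\mathbb E[\mathrm{Reg}(f)]\le U\Big(\sqrt a+\frac{\mathcal A_T}{\sqrt a}+2\Big).$$

**Theorem 3.** *Let $1<U\le\sqrt a$, $k\ge2^{13}\ln T$ and $\gamma\le1/4$. GSP uses $O(k\ln(kT))$ bits. For every normalized kernel, every sequence with $\mathcal A_T\le a$ and every $f\in\mathbb H$, it satisfies*

$$\mathbb E[\mathrm{Reg}(f)]=O\Big(U\sqrt a+(U-1)\,a\sqrt{\frac{\ln T}{k}}\Big).$$

**Theorem 4 (Minimax regret).** *There are absolute constants $c,C>0$ such that, for all $U>0$, $4\le a\le T$ and $S\ge C\ln^2T$,*

$$c\min\Big\{a,\ U\sqrt a+\frac{(U-1)_+\,a}{\sqrt{S\ln T}}\Big\}\le\mathcal R(U,a,S)\le C\min\Big\{a,\ U\sqrt a+\frac{(U-1)_+\,a\ln T}{\sqrt S}\Big\}.$$

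The constants do not depend on $U$, so Theorem 4 also gives the width of the transition. Among bounded radii, polylogarithmic memory yields regret $O(\sqrt a)$ exactly when $U\le1+\mathrm{poly}(\ln T)/\sqrt a$.

**Remark 1.** Stored examples cannot replace the two counters. Suppose $U=1$, and the learner predicts with a linear combination of $\kappa(x_s,\cdot)$ over at most $B$ previously stored examples. Use the linear kernel and positive labels. Draw $m$ instances uniformly from $4B^2$ orthonormal vectors, and fill the remaining rounds with their normalized sum $f$. By (1), $\mathcal A_T\le a$.

In each of the first $m$ rounds, the learner predicts zero with probability at least $1-1/(4B)$, while $f$ loses $1-1/(2B)$. The regret is thus at least $m/(4B)$, and regret $O(\sqrt a)$ needs $\Omega(\sqrt a)$ examples.

**Remark 2.** The free seed can be removed, non-uniformly, by the argument of Newman (1991). Draw $N>2T^3\ln(2|\mathcal X|)$ seeds. The total loss of either algorithm lies in $[0,2T]$. By Hoeffding's inequality and a union bound over the $(2|\mathcal X|)^T$ sequences, some list of seeds has average loss at most the expected loss plus one on every sequence. A random index into this fixed list takes $O(\ln T+\ln\ln(2|\mathcal X|))$ bits.

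## 6 Extension: Batch Learning

Now let the $T$ examples be i.i.d. The excess risk of a predictor is its expected loss minus the least expected loss in $\mathbb H$. Under exponential decay, Li and Liao (2023) obtain excess risk $O(\sqrt{\mathbb E[\mathcal A_T]}/T)$ with a predictor of polylogarithmic size. We say that an algorithm has *$S$-bit output* if it selects one of $2^S$ predictors determined by its seed.

**Theorem 5.** *If $U\le1$ and $\mathbb E[\mathcal A_T]\le a$, an algorithm with $O(\ln T)$-bit output has expected excess risk at most $U(2\sqrt a+2)/T$.*

*If $U>1$, take the kernel and $\varepsilon$ from Theorem 1(i) or (ii). Every algorithm with $S$-bit output has expected excess risk at least $(\varepsilon a/24-2)/T$ on some distribution with $\mathbb E[\mathcal A_T]\le a$. This holds even if the algorithm is given the distribution.*

## 7 Conclusion

The memory needed for the kernel alignment regret bound depends on whether the competitor can cross the kink of the hinge loss. Two counters suffice up to radius one. Beyond it, the memory grows as $(1-1/U)^2\mathcal A_T$, and no polynomial eigenvalue decay restores polylogarithmic space. The bounds in Theorem 4 differ by a factor $O(\ln^{3/2}T)$. We leave open this gap and the per-round time needed when $U\le1$.

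## Appendix A: Basic Lemmas

We use four published inequalities.

- **(F1)** If $\chi\sim\chi_k^2/k$ and $0<\beta\le1$, then $\Pr(|\chi-1|>\beta)\le2e^{-k\beta^2/8}$ (Wainwright 2019, Example 2.11).
- **(F2)** If $w\sim N(0,I_n)$ and $F$ is $K$-Lipschitz, then $\Pr(F(w)>\mathbb EF+K\sqrt{2s})\le e^{-s}$ for $s>0$ (Boucheron, Lugosi and Massart 2013, Theorem 5.6).
- **(F3)** A polynomial $P$ of degree at most $j$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$ (O'Donnell 2014, Theorem 9.21).
- **(F4)** Let $W$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most one. Then $\Pr(\|W\|\ge s)\le n(e\|\mathbb EW\|/s)^s$ for $s\ge e\|\mathbb EW\|$ (Tropp 2012, Theorem 1.1).

**Lemma 1.** *Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent centered Gaussian pairs with unit variances and correlation $\rho\in(-1,1)$. Then $\mathbb E\,\mathrm{sign}\langle X,Y\rangle=\rho$, and $\langle X,Y\rangle$ has density at most $1/2$.*

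*Proof.* The vectors $X+Y$ and $X-Y$ are independent. Hence

$$\langle X,Y\rangle=\tfrac14\|X+Y\|^2-\tfrac14\|X-Y\|^2=(1+\rho)E_1-(1-\rho)E_2,$$

where $E_1,E_2$ are independent exponential variables of mean one. The density is $\frac12e^{-s/(1+\rho)}$ for $s>0$ and $\frac12e^{s/(1-\rho)}$ for $s<0$. The positive half-line has mass $(1+\rho)/2$. ∎

The next two lemmas describe the hard distribution. Let $x$ be uniform on a finite set $\mathcal X_0$. Let $\Phi:\mathcal X_0\to\{-1,1\}^n$ satisfy, for some $M\ge1$,

$$\mathbb E[\Phi(x)\Phi(x)^\top]=I,\qquad \big(\mathbb E|\langle v,\Phi(x)\rangle|^q\big)^{1/q}\le M\|v\|\ \text{ for all }v,\qquad n\ge600M^2(S+q).\tag{3}$$

Draw $w\sim N(0,I_n)$ and put $g_w(x)=\langle w,\Phi(x)\rangle/\sqrt n$. For each fixed $x$, this is a standard normal variable. Let $\mathcal D_w$ be the distribution in which $x$ is uniform and

$$\Pr(y=-1\mid x)=\pi(g_w(x)),\qquad \pi(g)=\min\{1,g_+\}.$$

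Write $\mathcal E_w(h)$ for the expected hinge loss of $h$ under $\mathcal D_w$. For $Z\sim N(0,1)$ we use the values

$$\Pr(Z>1)=0.1586\ldots,\qquad \mathbb E[Z;\,0<Z\le1]=0.1569\ldots,\qquad \mathbb E[Z^2;\,0<Z\le1]=0.0993\ldots$$

**Lemma 2.** *For $0<\varepsilon\le1$, we have $\mathbb E_w[\mathcal E_w(1)-\mathcal E_w(1-\varepsilon g_w)]\ge\varepsilon/6$.*

*Proof.* Condition on $g_w(x)=g$. If $g\le0$, the label is positive and both losses vanish. If $0<g\le1$, the expected difference is $\varepsilon g(2g-1)$. If $g>1$, the label is negative and the difference is $\min\{2,\varepsilon g\}\ge\varepsilon$. The total is at least $(2\cdot0.099-0.157+0.158)\varepsilon>\varepsilon/6$. ∎

**Lemma 3.** *Assume (3). For any fixed family $\mathcal F$ of at most $2^S$ functions from $\mathcal X_0$ to $[-1,1]$,*

$$\mathbb E_w\max_{h\in\mathcal F}\big[\mathcal E_w(1)-\mathcal E_w(h)\big]\le4e^{-q}.$$

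*Proof.* Fix $h\in\mathcal F$. Put $\varphi=(1-h)/2\in[0,1]$ and $\alpha=\mathbb E_x\varphi(x)$. Since the loss is linear on $[-1,1]$,

$$\mathcal E_w(1)-\mathcal E_w(h)=2F_h(w),\qquad F_h(w)=\mathbb E_x\big[\varphi(x)\,(2\pi(g_w(x))-1)\big].$$

We always have $F_h\le\alpha\le1$. Also $\mathbb E\pi(Z)<0.316<1/3$, so $\mathbb E_wF_h\le-\alpha/3$. The function $\pi$ is 1-Lipschitz, so Hölder's inequality and (3) give

$$|F_h(w)-F_h(w')|\le\frac2{\sqrt n}\,\mathbb E_x\big[\varphi(x)\,|\langle w-w',\Phi(x)\rangle|\big]\le\frac{2M\alpha^{1-1/q}}{\sqrt n}\|w-w'\|.$$

Apply (F2) with $s=S+q$ and take a union bound. With probability at least $1-e^{-q}$, every $h\in\mathcal F$ satisfies

$$F_h(w)\le-\frac\alpha3+2M\alpha^{1-1/q}\sqrt{\frac{2(S+q)}n}\le-\frac\alpha3+\frac{\alpha^{1-1/q}}{3e},$$

where we used $600>72e^2$. The right side is nonpositive if $\alpha\ge e^{-q}$. If $\alpha<e^{-q}$, then $F_h\le\alpha<e^{-q}$. So $\max_hF_h\le e^{-q}$ on this event, and $\max_hF_h\le1$ off it. ∎

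## Appendix B: Proof of Theorem 1

**The reduction.** Assume (3), and let $\mathcal X=\mathcal X_0\cup\{x_0\}$. Suppose that, whenever $\|w\|^2\le2n$, there is an $f_w$ with

$$\|f_w\|\le U,\qquad f_w=1-\varepsilon g_w\ \text{ on }\mathcal X_0,\qquad f_w(x_0)\ge1.\tag{4}$$

We show that the stated regret bound follows. If $\varepsilon a/48\le2$, the constant sequence $(x_0,+1)$ suffices, because $f_0$ has no loss on it. Assume therefore that $\varepsilon a/48>2$.

Draw $w$, and draw the first $m$ examples independently from $\mathcal D_w$. Let every later example be $(x_0,+1)$. Taking $g=\phi(x_0)$ in (1) gives $\mathcal A_T\le4m\le a$. Let $\bar h_t$ be the prediction clipped to $[-1,1]$, and define

$$D=\sum_{t\le m}\big[\ell(\bar h_t,y_t)-\ell(1-\varepsilon g_w(x_t),y_t)\big]\le2m.$$

For fixed $t$ and $\omega$, the states define at most $2^S$ prediction functions, and this family does not depend on $w$. Given $w$, example $t$ is independent of $\omega$ and of the current state. Lemmas 2 and 3 therefore give

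$$\mathbb ED\ge m\big(\varepsilon/6-4e^{-q}\big).$$

Let $W=\sum_{t\le m}\Phi(x_t)\Phi(x_t)^\top/n$ and $\Lambda=2a/n+q+\ln n$. Let $\mathcal G$ be the event that $\|w\|^2\le2n$ and $\|W\|\le\Lambda$. By (F1), the first condition fails with probability at most $2e^{-n/8}\le e^{-q}$. We have $\|\mathbb EW\|=m/n\le\Lambda/8$, so by (F4) the second fails with probability at most $ne^{-\Lambda}\le e^{-q}$. Hence

$$\mathbb E[D\mathbf 1_{\mathcal G}]\ge m\varepsilon/6-8me^{-q}\ge\varepsilon a/48-2>0.$$

The event $\mathcal G$ does not involve $\omega$. So some $w$ and some sequence in $\mathcal G$ have $\mathbb E_\omega D\ge\varepsilon a/48-2$. By (4), $f_w$ belongs to $\mathbb H$ and has no loss after round $m$. Thus $\mathrm{Reg}(f_w)\ge D$.

It remains to verify (3) and (4) in each case.

**Case (i).** Let $\mathcal X_0$ be the set of polynomials of degree less than $q$ over the field with $2^{\lceil\log_2n\rceil}$ elements. Fix $n$ distinct field elements. Let $\Phi_i(x)$ be the sign given by the first bit of the value of $x$ at the $i$th element.

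These signs are uniform and $q$-wise independent. As $q$ is even, the $q$th moment of $\langle v,\Phi\rangle$ equals that for independent signs. By (F3) with $j=1$, condition (3) holds with $M^2=q$.

For $0<r^2\le(U-1)/(4U)$, define the kernel by the unit feature vectors

$$\phi(x)=\big(\sqrt{1-r^2},\ r\Phi(x)/\sqrt n\big)\ \text{ for }x\in\mathcal X_0,\qquad \phi(x_0)=(1,0).$$

Its values are at least $1-2r^2\ge1/2$. The weight vector $(1/\sqrt{1-r^2},\,-\varepsilon w/r)$ gives the function values in (4). Since $1/(1-r^2)\le U$, its squared norm is at most $U+2n\varepsilon^2/r^2$. Thus (4) holds with

$$\varepsilon=\min\Big\{1,\ r\sqrt{U(U-1)/(2n)}\Big\}.\tag{5}$$

Taking $r^2=(U-1)/(4U)$ proves (i).

**Case (ii).** Let $r^2=\ln U$, $\mathcal X_0=\{\pm r/\sqrt d\}^d$ and $x_0=0$. For each $j$-element subset $I$ of the coordinates, let $\Phi_I(x)=(\sqrt d/r)^j\prod_{i\in I}x_i$. Then $n=\binom dj\ge(d/j)^j$. By (F3) and the assumption on $j$, condition (3) holds with $M^2=q^j$.

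Extend $g_w$ to $\mathbb R^d$ as a polynomial, and put

$$f_w(x)=e^{(r^2-\|x\|^2)/2}\,\big(1-\varepsilon g_w(x)\big).$$

This has the values required in (4). The Gaussian kernel has the feature map $\big(e^{-\|x\|^2/2}x^{\mathbf i}/\sqrt{\mathbf i!}\big)_{\mathbf i}$, indexed by multi-indices. Since $g_w$ is multilinear,

$$\|f_w\|^2\le e^{r^2}\Big(1+\varepsilon^2\,\frac{\|w\|^2}{n}\Big(\frac d{r^2}\Big)^j\Big)\le U\big(1+(U-1)\big)=U^2.$$

**Case (iii).** Use the construction in (i) with

$$r^2=\min\Big\{\frac{U-1}{4U},\ \frac{T}{\Lambda(n+1)^p}\Big\}.$$

Then (5) is the stated $\varepsilon$. The matrix $\mathbf K_T$ is a rank-one matrix plus a positive semidefinite matrix of rank at most $n$ and norm $r^2\|W\|$. On $\mathcal G$, Weyl's inequality gives $\lambda_i\le r^2\Lambda\le Ti^{-p}$ for $2\le i\le n+1$. The later eigenvalues vanish, and $\lambda_1\le\mathrm{tr}\,\mathbf K_T=T$. The constant sequence also satisfies these bounds. ∎

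**Proof of Corollary 1.** We may assume $S\le a$.

For (a), let $j$ be the least integer with $(\ln T)^{(\nu-2)j}\ge600(S+q)$. Then $j=O(\ln T/\ln\ln T)$. For large $T$ we have $j\le d$ and $jq\le\ln^2T$, so Theorem 1(ii) applies. If $S$ is polylogarithmic, then $j=O(1)$ and $\varepsilon\ge1/\mathrm{poly}(\ln T)$. In general, minimality of $j$ gives

$$d^j\le2^j(\ln T)^\nu\big(600(S+q)\big)^{\nu/(\nu-2)}.$$

Hence $\varepsilon^2\ge S^{-\nu/(\nu-2)}T^{-o(1)}$. Regret $O(\sqrt a)$ forces $\varepsilon^2=O(1/a)$, which proves the claim.

For (b), we have $n\le ST^{o(1)}$ and $n\Lambda\le aT^{o(1)}$. Theorem 1(iii) gives

$$\varepsilon a\ge T^{-o(1)}\min\Big\{a/\sqrt S,\ \sqrt{aT/S^p}\Big\}.$$

This is $O(\sqrt a)$ only if $S\ge\min\{a,T^{1/p}\}^{1-o(1)}$. ∎

## Appendix C: Proof of Theorem 2

First ignore rounding. Let $R_t=\sqrt{a+\|G_t\|^2}$. Each coordinate of $c_{t-1}$ has variance $R_{t-1}^2$. Its covariance with the same coordinate of $y_t\zeta(x_t)$ is $\langle G_{t-1},z_t\rangle$. By Lemma 1,

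$$l_t:=\mathbb E[1-y_t\hat y_t]=1-\frac{\langle G_{t-1},z_t\rangle}{R_{t-1}}\ge0.$$

Since $\|z_t\|=1$, we get $R_t^2=(R_{t-1}+1)^2-2R_{t-1}l_t$. Concavity of the square root and $R_{t-1}\ge\sqrt a$ give

$$R_t\le R_{t-1}+1-\frac{R_{t-1}}{R_{t-1}+1}\,l_t\le R_{t-1}+1-\frac{\sqrt a}{\sqrt a+1}\,l_t.$$

Summing up to any $\tau\le T$ and using $R_\tau\ge\|G_\tau\|$, we obtain

$$\sum_{t\le\tau}l_t\le\Big(1+\frac1{\sqrt a}\Big)\big(\sqrt a+L_\tau\big).$$

Now consider rounding. Except with probability $Te^{-T^2/2}$, all $\|\zeta(x_t)\|$ are at most $T$. On this event the counters have error at most $T^{-4}$, and each inner product has error at most $T^{-3}$. By the density bound in Lemma 1, the exact inner product lies in $[-T^{-3},T^{-3}]$ with probability at most $T^{-3}$. Rounding thus adds at most $2T(T^{-3}+Te^{-T^2/2})\le1$ to the expected loss. For every $\tau\le T$,

$$\mathbb E\sum_{t\le\tau}(1-y_t\hat y_t)\le L_\tau+\sqrt a+\frac{L_\tau}{\sqrt a}+2.\tag{6}$$

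For $U\le1$, TCM loses $(1-U)+U(1-y_t\hat y_t)$ in round $t$. Every $f\in\mathbb H$ loses at least $T-U\|G_T\|=(1-U)T+UL_T$ in total. The theorem follows from (6) and $L_T\le\mathcal A_T$. ∎

## Appendix D: Proof of Theorem 3

The memory bound follows from the ranges and grids in Algorithm 1. The assumptions give $\beta\le1/16$ and $\theta\ge1/2$.

It suffices to treat a minimizer $f\in\mathbb H$ of the total loss. Put $\ell_t=\ell(f(x_t),y_t)$ and $L^*=\sum_t\ell_t$. Since $U>1$, we have $L^*\le L_T\le a$.

Add one orthogonal direction to $\mathcal H$, and extend $\Pi$ by an independent Gaussian column. Complete $f/U$ to a unit vector $u$ using this direction. With $\rho_t=\langle u,z_t\rangle$, we have $\ell_t=(1-U\rho_t)_+$. Write $\hat G_t=G_t/\|G_t\|$ when $G_t\ne0$.

Let $\mathcal G$ be the event that $\Pi$ preserves the squared norms of $u$, all $z_t$ and all $u\pm z_t$ within factors $1\pm\beta$. Let $\mathcal G'$ be the same event for $\Pi'$ and the vectors $z_t$ and $\hat G_{t-1}\pm z_t$. These are at most $7T$ fixed vectors. By (F1), $\mathcal G\cap\mathcal G'$ fails with probability at most $14T^{-3}$.

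**Step 1: TCM competes with $f$ on a prefix.** Let $\tau$ be the last $t\in\{0,\dots,T\}$ with $U\langle u,G_t\rangle\le\|G_t\|+1$. It depends only on the sequence and $f$. Then

$$\sum_{t\le\tau}\ell_t\ge\tau-U\langle u,G_\tau\rangle\ge L_\tau-1.$$

One further round costs at most $2$. So (6) and $L_\tau\le a$ give

$$\mathbb E\sum_{t\le\min\{\tau+1,T\}}(1-y_t\hat y_t)\le\sum_{t\le\tau}\ell_t+2\sqrt a+5.\tag{7}$$

**Step 2: the gate is reliable after the prefix.** Put $\sigma_t=s_ty_t$. We claim that on $\mathcal G'$, for all $t\ge\tau+2$,

$$|\sigma_t-\rho_t|\le8\max\{1-\rho_t,\ 1-1/U\}.\tag{8}$$

If $\rho_t\le3/4$ or $1/U\le3/4$, the right side is at least $2$ and the claim holds. Otherwise, the definition of $\tau$ gives $\langle u,G_{t-1}\rangle>\frac34(\|G_{t-1}\|+1)$. Hence $\|G_{t-1}\|>3$ and $\langle u,\hat G_{t-1}\rangle>3/4$. The triangle inequality for angles yields

$$\langle\hat G_{t-1},z_t\rangle>2(3/4)^2-1=1/8.$$

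By polarization, $\langle\Pi'\hat G_{t-1},\Pi'z_t\rangle\ge1/8-\beta\ge1/16$. Thus $\langle\Pi'G_{t-1},\Pi'z_t\rangle\ge3/16$. On $\mathcal G'$, no increment is clipped, $\|b_{t-1}-\Pi'G_{t-1}\|\le1/2000$ and $\|\Pi'z_t\|\le2$. It follows that $\langle b_{t-1},\Pi'z_t\rangle>0$. So $\sigma_t=1$, and (8) holds.

**Step 3: the sketched competitor.** Define

$$v_t^*=\begin{cases}(1,0,0,0),&t\le\tau+1,\\[2pt] U\big(0,\ \Pi u,\ 1-\tfrac12\|\Pi u\|^2,\ -\tfrac12\big),&t\ge\tau+2,\end{cases}$$

and let $\xi_t=(1-\gamma-y_t\langle v_t^*,\psi_t\rangle)_+$. For $t\le\tau+1$ we have $\xi_t\le1-y_t\hat y_t$.

Let $t\ge\tau+2$. Condition on a value of $\Pi'$ in $\mathcal G'$. This fixes $\sigma_t$ and leaves the law of $\Pi$ unchanged. We can write

$$\tfrac12\|\Pi(u-\sigma_tz_t)\|^2=(1-\sigma_t\rho_t)\chi_t,\qquad \chi_t\sim\chi_k^2/k,$$

except that we set $\chi_t=1$ if $u=\sigma_tz_t$. Expanding the inner product gives

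$$y_t\langle v_t^*,\psi_t\rangle=U\sigma_t\big(1-(1-\sigma_t\rho_t)\chi_t\big)=U\rho_t+e_t,\qquad e_t=-U(\sigma_t-\rho_t)(\chi_t-1).$$

Thus $\mathbb Ee_t=0$ and $\xi_t\le(\ell_t-\gamma-e_t)_+$. Let $J_t$ be the indicator of $|\chi_t-1|\le\beta$, which equals one on $\mathcal G$. When $J_t=1$, inequality (8) gives

$$|e_t|\le8\beta\,(U-1+\ell_t)\le\frac{\gamma+\ell_t}2\le\max\{\gamma,\ell_t\}.$$

We distinguish two cases.

- **Case 1:** $\ell_t\le\gamma$. When $J_t=1$ we have $|e_t|\le\gamma$. Hence $\xi_tJ_t\le\ell_t$.
- **Case 2:** $\ell_t>\gamma$. When $J_t=1$ we have $|e_t|\le\ell_t$. Hence $\xi_tJ_t\le(\ell_t-e_t)J_t$. By Cauchy–Schwarz and (F1),
$$|\mathbb E[e_tJ_t]|=|\mathbb E[e_t(1-J_t)]|\le2U\sqrt{2/k}\,\sqrt{2T^{-4}}\le1/T.$$

In both cases $\mathbb E[\xi_tJ_t]\le\ell_t+1/T$. Together with (7), this gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\sum_{t=1}^T\xi_t\Big]\le L^*+2\sqrt a+6.\tag{9}$$

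**Step 4: the Perceptron tracks $v_t^*$.** On $\mathcal G$ we have $\|\psi_t\|^2\le5$ and $\|v_t^*\|\le2U$. Rounding moves the weight vector by at most $1/(2000T)$ and keeps it in the ball. It therefore increases the squared distance to $v_t^*$ by at most $8U/(2000T)\le\eta^2$. In a round with an update,

$$\begin{aligned}\|v_{t+1}-v_t^*\|^2&\le\|v_t-v_t^*\|^2+2\eta\,y_t\langle v_t-v_t^*,\psi_t\rangle+6\eta^2\\&\le\|v_t-v_t^*\|^2-2\eta\big(\theta-y_t\langle v_t,\psi_t\rangle-\xi_t\big).\end{aligned}$$

In such a round, $\theta\,\ell(h_t,y_t)\le\theta-y_t\langle v_t,\psi_t\rangle$. In every other round the loss is zero and $v_{t+1}=v_t$. Hence, for all $t$,

$$\theta\,\ell(h_t,y_t)\le\xi_t+\frac{\|v_t-v_t^*\|^2-\|v_{t+1}-v_t^*\|^2}{2\eta}.$$

The vector $v_t^*$ changes at most once. The fractions therefore sum to at most $(1+16U^2)/(2\eta)\le102U\sqrt a$. Off $\mathcal G\cap\mathcal G'$, the total loss is at most $2T$. By (9) and $1/\theta\le1+2\gamma+6\eta\le2$,

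$$\mathbb E\sum_{t=1}^T\ell(h_t,y_t)\le(1+2\gamma+6\eta)L^*+2\big(2\sqrt a+6+102U\sqrt a\big)+28T^{-2}.$$

Since $L^*\le a$, the regret is at most $2\gamma a+O(U\sqrt a)$. Substituting $\gamma$ proves the theorem. ∎

## Appendix E: Proof of Theorem 4

**Upper bound.** For $U\le1$, apply Theorem 2. For $U>1$, take $k=\min\{\lfloor c'S/\ln T\rfloor,\ 2^{13}T^2\}$. Choose the constant $c'$ small enough that GSP fits in $S$ bits, and $C$ large enough that $k\ge2^{13}\ln T$. Then

$$U\sqrt a+(U-1)\,a\sqrt{\frac{\ln T}k}=O\Big(U\sqrt a+\frac{(U-1)\,a\ln T}{\sqrt S}\Big).$$

If $U\le\sqrt a$ and $\gamma\le1/4$, the left side is also $O(a)$, and Theorem 3 applies. Otherwise the left side is $\Omega(a)$. In that case we use TCM, whose expected total loss is at most $3a$ by (6).

**Lower bound.** We first bound the regret regardless of memory. Use the linear kernel. Present $m$ orthonormal instances with independent uniform labels, and then repeat the instance $G_m/\sqrt m$ with label $+1$. By (1), $\mathcal A_T\le a$.

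Take $f=\min\{U,\sqrt m\}\,G_m/\sqrt m$. In the first $m$ rounds, the learner's expected loss is at least $m$, while $f$ loses $m-\min\{U\sqrt m,m\}$. In each later round $f$ loses $(1-U)_+$, and no prediction in $[-U,U]$ loses less. Hence

$$\mathcal R(U,a,S)\ge\min\{U\sqrt m,\ m\}.\tag{10}$$

This settles $U\le1$. For $U>1$, (10) gives $\mathcal R\ge1$. Theorem 1(i) then yields $3\mathcal R\ge\mathcal R+2\ge\varepsilon a/48$, with $n=O(S\ln T)$. Averaging this bound with (10) proves the claim. ∎

## Appendix F: Proof of Theorem 5

For $U\le1$, run TCM and output the predictor used in a uniformly random round. Its two counters describe it. The predictor of round $t$ is independent of example $t$. So the expected excess risk equals the expected regret against a risk minimizer in $\mathbb H$, divided by $T$. Taking expectations in Theorem 2 gives the bound.

For $U>1$, we may assume that the stated bound is positive, since otherwise the point mass at $(x_0,+1)$ suffices. Draw $w$. Consider the distribution that samples from $\mathcal D_w$ with probability $a/(4T)$ and otherwise returns $(x_0,+1)$. By (1), $\mathbb E[\mathcal A_T]\le a$.

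Let $\bar h$ be the clipped output, and put $D=\mathcal E_w(\bar h)-\mathcal E_w(1-\varepsilon g_w)\le2$. However the algorithm selects among its $2^S$ predictors, Lemmas 2 and 3 give $\mathbb ED\ge\varepsilon/6-4e^{-q}$. Since $\Pr(\|w\|^2>2n)\le e^{-q}$,

$$\mathbb E\big[D\,\mathbf 1\{\|w\|^2\le2n\}\big]\ge\varepsilon/6-6/a>0.$$

Hence some $w$ with $\|w\|^2\le2n$ has $\mathbb E[D\mid w]\ge\varepsilon/6-6/a$. By (4), the expected excess risk for this $w$ is at least

$$\frac a{4T}\Big(\frac\varepsilon6-\frac6a\Big)\ge\frac{\varepsilon a/24-2}{T}.\qquad∎$$
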